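\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dGCV}{\mathrm{dGCV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\bA}{\bar{\mathbf A}}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bF}{\mathbf F}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\title{\bf Distributed Generalized Cross-Validation Can Overfit One
Observation per Machine: Sharp Limits of its Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
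\maketitle

\begin{abstract}
Distributed generalized cross-validation (dGCV) chooses the penalty in
divide-and-conquer kernel ridge regression. Xu, Shang and Cheng proved that
it tracks the empirical loss at each fixed penalty. We determine how far this
guarantee extends to the penalty that is actually selected. With $N$
observations on $m$ machines, we construct kernels for which the averaged hat
matrix has trace at most one, yet tuning the single penalty nearly
interpolates one noisy observation on every machine. A second example and a
matching oracle inequality show that, under Gaussian noise, the worst-case
cost of minimizing dGCV over all kernels and designs is of exact order
$m/N+1/m^2$. No choice of $m$ brings this below $N^{-2/3}$. The stability
constant that the original theory assumes bounded enters the cost through its
logarithm, and this dependence is also sharp. The overfitting occurs for one
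fixed smooth kernel and, with $\sqrt m$ in place of $m$, for independent
covariates and a random partition.
\end{abstract}

\section{Introduction}

When a data set is too large for kernel ridge regression, a common remedy is
to split it, fit each part separately and average the fits. This is
divide-and-conquer kernel ridge regression (d-KRR). It attains minimax rates
if the number of parts is moderate and the penalty is matched to the total
sample size (Zhang et al., 2015; Shang and Cheng, 2017). This paper concerns
the cost of choosing that penalty from the data.

Consider the model
\[
y_i=f_0(x_i)+\eps_i,\qquad i=1,\dots,N,
\]
with i.i.d.\ $N(0,\sigma^2)$ errors. The indices are divided into $m\ge2$
subsets $S_1,\dots,S_m$ of size $n=N/m$, one per machine. The errors are
independent of the covariates and of this partition. Given a kernel $K$ with
reproducing kernel Hilbert space $\mathcal H$, the d-KRR estimator is
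\[
\bar f_\lambda=\frac1m\sum_{k=1}^m\widehat f_k,\qquad
\widehat f_k=\arg\min_{f\in\mathcal H}
\Big\{\frac1n\sum_{i\in S_k}(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
\]
Xu, Shang and Cheng (2019), henceforth XSC, choose $\lambda$ by minimizing
the dGCV score. Under four conditions they show that, at a fixed $\lambda$,
the score equals the empirical loss of $\bar f_\lambda$ up to a term free of
$\lambda$ and a relatively negligible error. They ask how fast $m$ may grow.
They pose this for specific kernels, and we study it in the worst case over
kernels.

On one machine, passing from a fixed penalty to a selected one is cheap. The
hat matrices are symmetric and ordered, and selection by Mallows' criterion
adds only $O(\sigma/\sqrt N)$ to the root risk (Kneip, 1994; see also Li,
1986, and Bellec and Yang, 2020). The hat matrices of d-KRR are neither
symmetric nor ordered. For general linear smoothers, the oracle inequalities
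of Arlot and Bach (2009), Bellec and Zhang (2021) and Cauchois et al.\ (2021)
involve the number of candidates and a bound on their operator norms. Du et
al.\ (2023) and Bellec et al.\ (2025) show that GCV for a finite ensemble can
be inconsistent for the out-of-sample risk at a fixed penalty. Wang et al.\
(2023) and Lin (2024) obtain optimal rates for other d-KRR tuning rules under
source and capacity conditions. None of these works determines the loss at
the minimizer of dGCV for a general kernel.

We show that the one parameter $\lambda$ can act like $m$ free parameters.
There are kernels for which dGCV is accurate at every fixed penalty, while its
minimizer reproduces the noise at one point of each subset. The resulting
loss is $\sigma^2/n$, which is what one machine alone would incur in
estimating a mean. A second, simpler defect costs $\sigma^2/m^2$. We then
prove that no kernel, design or partition does worse, up to a constant factor.

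Section~\ref{sec:back} recalls the score and the conditions of XSC. The
examples are in Section~\ref{sec:low} and the matching upper bound is in
Section~\ref{sec:up}. Section~\ref{sec:dis} describes what remains open, and
the Appendix contains the proofs.

\section{The Averaged Estimator and the dGCV Score}\label{sec:back}

Order the observations by subset. Let $\bY$, $\bF$ and $\eps$ be the vectors
of responses, values of $f_0$ and errors. Let $\bK=(\bK_{kl})$ be the Gram
matrix and $\bM=\operatorname{diag}(\bK_{11},\dots,\bK_{mm})$. The fitted
values of $\bar f_\lambda$ are $\bA(\lambda)\bY$, where
\[
\bA(\lambda)=m^{-1}\bK(\bM+n\lambda I)^{-1}.
\]
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$
for the Frobenius norm. With uniform weights, the loss, the conditional risk
and the score of XSC are
\[
\bar L(\lambda)=\frac{\|\bA(\lambda)\bY-\bF\|^2}{N},\qquad
\bar R(\lambda)=\E_\eps\bar L(\lambda),\qquad
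\dGCV(\lambda)=\frac{\RSS(\lambda)}{N\{1-t(\lambda)\}^2},
\]
where $\RSS(\lambda)=\|\bY-\bA(\lambda)\bY\|^2$ and
$t(\lambda)=\tr\bA(\lambda)/N$.

The diagonal blocks of $\bA$ are symmetric with spectrum in $[0,1/m]$, so
$0\le t\le1/m$. The Cauchy--Schwarz inequality gives $0\preceq\bK\preceq m\bM$.
Since $\bA$ is similar to
$m^{-1}(\bM+n\lambda I)^{-1/2}\bK(\bM+n\lambda I)^{-1/2}$, its eigenvalues lie
in $[0,1]$. Its singular values, however, can be arbitrarily large. XSC control
them through
\[
\kappa(\lambda)=\frac1m\sum_{l=1}^m\lambda_{\max}
\Big\{(\bK_{ll}+n\lambda I)^{-2}\,\frac1m\sum_{k=1}^m\bK_{kl}^T\bK_{kl}\Big\}.
\]
This is the sum of the squared operator norms of the $m$ column blocks of
$\bA$, so $\|\bA\|^2\le\kappa(\lambda)\le\|\bA\|_F^2$. Their conditions,
understood in probability for a random design, are the following.
\begin{description}
\item[C1] $\kappa(\lambda)=O(1)$.
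\item[C2] $N\bar R(\lambda)\to\infty$.
\item[C3] $t(\lambda)\to0$.
\item[C4] $\{\tr\bA(\lambda)\}^2/\{N\|\bA(\lambda)\|_F^2\}\to0$.
\end{description}
The ratio in C4 is at most $\rank(\bA)/N$. Theorem~1 of XSC states that, under
C1--C4 and for a penalty not depending on the responses,
\begin{equation}\label{point}
\dGCV(\lambda)-\bar L(\lambda)-\|\eps\|^2/N=o_P\{\bar L(\lambda)\}.
\end{equation}
With Gaussian errors, this pointwise statement does not need C1.

\begin{lemma}\label{lem:point}
Relation \eqref{point} holds along every sequence of penalties that does not
depend on the responses and satisfies C2--C4.
\end{lemma}

Given a search set $\Lambda\subset(0,\infty)$, we denote by $\hl$ any element
of $\Lambda$ with
\[
\dGCV(\hl)\le\inf_{\lambda\in\Lambda}\dGCV(\lambda)+\sigma^2/N.
\]
The tolerance ensures that $\hl$ exists. All results hold for every such
choice, and in particular for exact minimizers. Unless stated otherwise,
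$\Lambda=(0,\infty)$. The oracle loss is
$L^*=\inf_{\lambda>0}\bar L(\lambda)$.

\section{Lower Bounds}\label{sec:low}

\subsection{How One Penalty Fits Many Observations}

For $q\ge4$ and $0<\eta<1$, define a symmetric array, indexed by positive
integers, by
\begin{equation}\label{G}
G_{aa}=\eta^a,\qquad G_{ab}=G_{ba}=-m\,q^{\,b-a}\eta^b\quad(a<b).
\end{equation}
The associated correlations $-mq^{b-a}\eta^{(b-a)/2}$ vanish as $\eta\to0$, so
any finite section of $G$ is positive definite for small $\eta$.

We say that $\ell$ design points form a \emph{chain} with labels
$a_1<\dots<a_\ell$ if they lie in different subsets, their Gram matrix is
$(G_{a_ia_j})$, and the kernel vanishes between them and all other design
points. If $y\in\R^\ell$ holds the responses on a chain, the fitted values on
the chain are $H(n\lambda)y$, where
\[
H(\tau)_{ij}=\frac{G_{a_ia_j}}{m(\eta^{a_j}+\tau)}.
\]

\begin{lemma}\label{lem:chain}
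Fix $y\in\R^\ell$ and let $T_j=\sum_{i\le j}q^{a_i}y_i$. If $T_{j-1}T_j<0$
for some $2\le j\le\ell$, then
\[
\limsup_{\eta\to0}\ \inf_{\tau>0}\|H(\tau)y-y\|\le
\Big(\frac1m+\frac1{q-1}\Big)\|y\|+\Big(\sum_{i\ge j}y_i^2\Big)^{1/2}.
\]
\end{lemma}

As $\lambda$ decreases, the points of the chain enter the fit one at a time.
Each one changes the fit at all earlier points in a common direction, and the
accumulated coefficient of that direction moves continuously through
$T_1,T_2,\dots$. Most of the time this coefficient is enormous. When it
crosses zero, what remains at each earlier point $i$ is
$y_i/m+q^{-a_i}T_i$, which is close to $y_i$. A single equation in $\lambda$
therefore fits $j-1$ responses at once.

This is an extreme case of the excess degrees of freedom studied by Tibshirani
and Rosset (2019). It is in the spirit of one-parameter families that store
data in their digits (Piantadosi, 2018), and it uses the exponential growth
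familiar from non-normal triangular Toeplitz matrices (Reichel and Trefethen,
1992). Here the parameter is an ordinary ridge penalty, and the effect is
created by averaging.

\subsection{Two Sources of Excess Loss}

\begin{theorem}\label{thm:low}
For each $N$, fix any $N$ distinct design points in $\R^p$ and any partition.
\begin{enumerate}
\item[(a)] Let $\ell\to\infty$ with $\ell\le m$, let $q=q_N\ge4$, and let
$0\le r\le N-\ell$. For each $N$ there are a smooth kernel and a function
$f_0$ bounded by $\sigma$ such that, for all $\lambda>0$,
\[
\tr\bA(\lambda)\le1,\qquad \rank\bA(\lambda)=\ell,\qquad
\kappa(\lambda)\le q^{3\ell},
\]
and such that $L^*=\inf_\lambda\bar R(\lambda)=\sigma^2r/N$, while
\[
\bar L(\hl)\ge L^*+\Big\{\Big(\frac{q-2}{q-1}\Big)^2-o_P(1)\Big\}
\frac{\sigma^2\ell}{N}.
\]
\item[(b)] Let $m=o(\sqrt N)$ and $f_0\equiv\sigma$. For each $N$ there is a
smooth kernel with $\sup_\lambda\kappa(\lambda)\le1$ such that C2 holds
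uniformly in $\lambda$ and $L^*=o_P(m^{-2})$, while
$\bar L(\hl)\ge\{1-o_P(1)\}\sigma^2/m^2$.
\end{enumerate}
\end{theorem}

Taking $\ell=m$ and $q\to\infty$ in (a) gives an excess loss of
$\{1-o_P(1)\}\sigma^2/n$. If $n$ is bounded, the tuned estimator is
inconsistent even for $f_0=0$. If $r\to\infty$ and $\ell=o(N)$, then C2--C4
hold uniformly in $\lambda$. By Lemma~\ref{lem:point}, the conclusion
\eqref{point} of XSC then holds along every deterministic sequence of
penalties, although $\bar L(\hl)/L^*\to\infty$ when $r=o(\ell)$.

Part (b) violates C4 and is the more classical phenomenon. It is related to
the example of Li (1986) in which GCV is suboptimal, and its kernel is of the
spiky-smooth type used by Haas et al.\ (2023).

\subsection{A Fixed Kernel and Random Partitions}

The kernels in Theorem~\ref{thm:low} change with $N$ and with the design. We
now fix both the kernel and the regression function before any data are drawn.
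We consider two designs on $[0,1]$.
\begin{description}
\item[D1] $x_i=i/N$ and $S_k=\{i:i\equiv k \bmod m\}$.
\item[D2] The $x_i$ are i.i.d.\ uniform and the partition is uniformly random.
\end{description}

\begin{theorem}\label{thm:fix}
Let $(m,n)$ run through a sequence with $m\to\infty$ and $n/\log m\to\infty$,
and let $\omega_N\to\infty$ arbitrarily slowly. For each of D1 and D2 there
are a kernel $K\in C^\infty([0,1]^2)$ and a function $f_0\in\mathcal H$,
neither depending on $N$, and a subsequence along which the following holds.
Conditions C2--C4 are satisfied uniformly in $\lambda>0$ and, with probability
tending to one,
\[
L^*\le\frac{\sigma^2\omega_N}{N},\qquad
\bar L(\hl)\ge
\begin{cases}
\sigma^2m/(3N)&\text{under D1},\\
\sigma^2\sqrt m/(\omega_NN)&\text{under D2}.
\end{cases}
\]
\end{theorem}

Design D2 is the sampling scheme of XSC. If $m$ is a power of $N$, the oracle
has an almost parametric rate, and dGCV misses it by a power of $N$.

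\begin{remark}
The proofs of Theorems~\ref{thm:low}(a) and \ref{thm:fix} use only that $\hl$
minimizes $\RSS$ up to $O_P(1)$ when the trace is bounded. They therefore also
apply to the Mallows-type criterion $\RSS+2\sigma^2\tr\bA$ of XSC, even if the
trace is multiplied by any fixed constant.
\end{remark}

\section{Sharpness of the Lower Bounds}\label{sec:up}

\subsection{An Oracle Inequality for Every Kernel}

The next result is conditional on the design and the partition, and assumes
none of C1--C4. Let $\Lambda$ be a nonempty search set that does not depend on
the responses, and let $|\Lambda|\le\infty$ be its cardinality. Put
\[
\kappa=\max\Big\{1,\sup_{\lambda\in\Lambda}\kappa(\lambda)\Big\},\qquad
\Delta=\frac{\min\{m,\ \log(N\kappa),\ \log(N|\Lambda|)\}}{N}+\frac1{m^2}.
\]

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that, for every kernel, design,
partition and $f_0$, the following holds with probability at least $1-C/N$.
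For all $\lambda\in\Lambda$ with $\bar L(\lambda)\le81\sigma^2$,
\begin{equation}\label{unif}
\big|\dGCV(\lambda)-\bar L(\lambda)-\|\eps\|^2/N\big|
\le C\big\{\sigma\sqrt{\Delta\bar L(\lambda)}+\sigma^2\Delta\big\}.
\end{equation}
Moreover, for all $\lambda\in\Lambda$ with $\bar L(\lambda)\le\sigma^2$,
\begin{equation}\label{oracle}
\sqrt{\bar L(\hl)}\le\sqrt{\bar L(\lambda)}+C\sigma\sqrt\Delta .
\end{equation}
\end{theorem}

The main point is the entry $m$ in the minimum, which requires no bound on
$\|\bA\|$. A single parameter can cancel the noise in only a bounded number of
very large singular directions. Because the diagonal blocks of $\bA$ are
small, those directions can hide only $O(1)$ degrees of freedom per machine.

\subsection{Consequences for $m$ and for Condition C1}

\begin{corollary}\label{cor:m}
Let $m\ge2$ depend on $N$ in any way, and put $\Delta_0=m/N+1/m^2$.
\begin{enumerate}
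\item[(a)] If $L^*=o_P(1)$ and $\Delta_0=o_P(L^*)$, then
$\bar L(\hl)/L^*\to1$ in probability. If $L^*=o_P(\Delta_0)$, then
$\bar L(\hl)\le C\sigma^2\Delta_0$ with probability tending to one.
\item[(b)] For any distinct design points and any partitions, there are
kernels and bounded regression functions with $L^*=o_P(\Delta_0)$ and
\[
\bar L(\hl)\ge\{1-o_P(1)\}\,\sigma^2\max(m/N,\,1/m^2)
\ge\{1-o_P(1)\}\,\sigma^2N^{-2/3}.
\]
\end{enumerate}
\end{corollary}

The guarantee for all kernels thus applies in the window
$\sigma/\sqrt{L^*}\ll m\ll NL^*/\sigma^2$. The worst-case cost is smallest at
$m\asymp N^{1/3}$.

\begin{corollary}\label{cor:C1}
Let $\sqrt N\le m=o(N)$, $r\le m$ and $r/\log N\to\infty$. Consider problems
with $L^*=\{1+o_P(1)\}\sigma^2r/N$. If $\log\kappa=o(r)$, then
$\bar L(\hl)/L^*\to1$ in probability. For each $c\in(0,1]$ there are such
problems with $\log\kappa\le cr$, satisfying C2--C4 uniformly in $\lambda$, in
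which $\bar L(\hl)/L^*\ge1+c/12$ with probability tending to one.
\end{corollary}

In this range, the bound $O(1)$ in C1 can be relaxed to
$\exp\{o(NL^*/\sigma^2)\}$ and no further.

\begin{remark}
For a grid of polynomial size, Theorem~\ref{thm:up} replaces $m$ by $\log N$.
Grid search, as used in the experiments of XSC, is therefore protected against
the overfitting in Theorem~\ref{thm:low}(a), which requires locating $\lambda$
with exponential precision. In this problem, exact minimization can be
statistically much worse than a coarse search.
\end{remark}

\section{Discussion}\label{sec:dis}

We have shown that, conditionally on the design, the worst-case cost of
minimizing dGCV is of order $m/N+1/m^2$. The results assume Gaussian errors,
equal subset sizes and uniform weights, and they concern the empirical loss
used by XSC. The kernels in the examples are built for the purpose. We do not
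claim that Gaussian or Sobolev kernels behave in this way.

One gap remains. When the kernel is chosen before an i.i.d.\ sample is
randomly partitioned, Theorem~\ref{thm:fix} gives essentially $\sqrt m/N$,
whereas the corresponding term of the upper bound is $m/N$. Our construction
stops at $\sqrt m$ because a longer chain would place two of its points on one
machine. We do not know the sharp order under this sampling scheme.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators
with minimal penalties. arXiv:0909.1884.

Bellec, P. C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2025).
Corrected generalized cross-validation for finite ensembles of penalized
estimators. \emph{J. R. Stat. Soc. B}; arXiv:2310.01374.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning
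Tikhonov regularizers and other ordered smoothers. \emph{ICML};
arXiv:1905.12517.

Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and
other applications in high-dimensional inference. \emph{Ann. Statist.};
arXiv:1811.04121.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8,
233--248.

Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on ``Excess
optimism: how biased is the apparent error of an estimator tuned by SURE?''
arXiv:2112.14353.

Du, J.-H., Patil, P. and Kuchibhotla, A. K. (2023). Subsample ridge ensembles:
equivalences and generalized cross-validation. \emph{ICML}; arXiv:2304.13016.

Haas, M., Holzm\"uller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the
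spikes: benign overfitting of kernels and neural networks in fixed dimension.
\emph{NeurIPS}.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized
cross-validation in ridge regression with application to spline smoothing.
\emph{Ann. Statist.} 14, 1101--1112.

Lin, S.-B. (2024). Lepskii principle for distributed kernel ridge regression.
arXiv:2409.05070.

Piantadosi, S. T. (2018). One parameter is always enough. \emph{AIP Advances}
8, 095118.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures.
\emph{J. Funct. Anal.} 15, 166--187.

Reichel, L. and Trefethen, L. N. (1992). Eigenvalues and pseudo-eigenvalues of
Toeplitz matrices. \emph{Linear Algebra Appl.} 162--164, 153--185.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed
algorithm for smoothing spline. \emph{J. Mach. Learn. Res.} 18.

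Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the
apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.}
114, 697--712.

Wang, D., Liu, X., Lin, S.-B. and Zhou, D.-X. (2023). Adaptive distributed
kernel ridge regression: a feasible distributed learning scheme for data
silos. arXiv:2309.04236.

Xu, G., Shang, Z. and Cheng, G. (2019). Distributed generalized
cross-validation for divide-and-conquer kernel ridge regression and its
asymptotic optimality. \emph{J. Comput. Graph. Statist.} 28;
arXiv:1612.05907.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel
ridge regression: a distributed algorithm with minimax optimal rates.
\emph{J. Mach. Learn. Res.} 16, 3299--3340.
\par\endgroup

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By rescaling the responses we take $\sigma=1$. The letter $C$ denotes absolute
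constants. Write
\[
b(\lambda)=\{\bA(\lambda)-I\}\bF,\qquad
e(\lambda)=\bA(\lambda)\eps+b(\lambda),\qquad
Z(\lambda)=\eps^Te(\lambda)-\tr\bA(\lambda).
\]
Then $N\bar L=\|e\|^2$ and $\RSS=\|\eps-e\|^2$. Expanding the square gives
\begin{equation}\label{ident}
N\,\dGCV-\|\eps\|^2=
\frac{\|e\|^2-2Z-Nt^2+(2t-t^2)(\|\eps\|^2-N)}{(1-t)^2}.
\end{equation}
We also use that $(1-t)^{-2}\le1+6t$ for $0\le t\le1/2$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:point}]
Condition on the design and put $R=\E\|e\|^2=\|b\|^2+\|\bA\|_F^2$, which tends
to infinity by C2. We have $\E Z^2\le2R$, $t\to0$ by C3, $Nt^2=o(R)$ by C4, and
$\|\eps\|^2-N=O_P(\sqrt N)$. So the right side of \eqref{ident} is
$\|e\|^2+o_P(R)$. By Carbery and Wright (2001, Theorem~8), a nonzero polynomial
$Q$ of degree at most two in Gaussian variables satisfies
$P(|Q|\le\delta\,\E|Q|)\le C\sqrt\delta$. Taking $Q=\|e\|^2$ gives
$R=O_P(\|e\|^2)$.
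\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:chain}]
Choose $d\in(0,1)$ with $T_{j-1}+dq^{a_j}y_j=0$, and set
$\tau=\eta^{a_j}(1-d)/d$. As $\eta\to0$, the ratio
$\eta^{a_l}/(\eta^{a_l}+\tau)$ tends to $d_l$, where $d_l=1$ for $l<j$,
$d_j=d$, and $d_l=0$ for $l>j$. For $i>l$ we have
$|H(\tau)_{il}|\le(q\eta)^{a_i-a_l}\to0$. Hence $H(\tau)y\to g$, where
\[
g_i=\frac{d_iy_i}{m}-q^{-a_i}\sum_{l>i}d_lq^{a_l}y_l .
\]
For $i\ge j$ the sum vanishes, so $|g_i-y_i|\le|y_i|$. For $i<j$ the sum
equals $-T_i$, so
\[
g_i-y_i=\frac{y_i}{m}+\sum_{l<i}q^{a_l-a_i}y_l .
\]
Since $q^{a_l-a_i}\le q^{l-i}$, Young's convolution inequality bounds the norm
of the vector of these last sums by $\|y\|/(q-1)$.
\end{proof}

\begin{lem}\label{lem:sign}
For each $N$, let the length $\ell\le m$ and the labels be random, with the
labels bounded by a deterministic number. Suppose that $\ell\to\infty$ in
probability and that, given the labels, $y\sim N(0,I_\ell)$. For any $q_N\ge4$
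and all sufficiently small deterministic $\eta_N$,
\begin{equation}\label{fit}
\inf_{\tau>0}\|H(\tau)y-y\|\le\{(q-1)^{-1}+o_P(1)\}\sqrt\ell .
\end{equation}
\end{lem}

\begin{proof}
Condition on the labels. Let $k=\lfloor\sqrt\ell\rfloor$ and
$I=\{\ell-k,\dots,\ell\}$. Write
\[
V_j=q^{-a_j}T_j=y_j+\sum_{l<j}c_{jl}y_l,\qquad 0<c_{jl}\le4^{l-j}.
\]
Then $\sum_{j\in I}V_j=\sum_lc_ly_l$, where $0<c_l\le4/3$ for $l\in I$ and
$\sum_{l\notin I}c_l\le1$. This sum is therefore $O_P(\sqrt k)$. On the other
hand,
\[
\sum_{j\in I}|V_j|\ge\frac23\sum_{j\in I}|y_j|-\sum_{l\notin I}c_l|y_l|
\ge\frac k2
\]
with probability tending to one, because $\frac23\sqrt{2/\pi}>\frac12$. Both
estimates are uniform in $q$ and in the labels.

Thus, with probability tending to one, the $T_j$ with $j\in I$ do not all have
the same sign. Lemma~\ref{lem:chain} then applies with some $j\in I$, and its
bound is at most
\[
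\Big(\frac1m+\frac1{q-1}\Big)\|y\|+\Big(\sum_{i\in I}y_i^2\Big)^{1/2}
=\{(q-1)^{-1}+o_P(1)\}\sqrt\ell.
\]
For fixed $N$, consider the event that such a sign change occurs and the
infimum exceeds this bound by more than one. By dominated convergence its
probability tends to zero as $\eta\to0$. Take $\eta_N$ small enough that this
probability is at most $1/N$.
\end{proof}

If $\sup_\lambda\tr\bA(\lambda)=O(1)$ and $f_0$ is bounded, then
\begin{equation}\label{rss}
\RSS(\hl)\le N\,\dGCV(\hl)\le\{1+O(N^{-1})\}\inf_\lambda\RSS(\lambda)+1
=\inf_\lambda\RSS(\lambda)+O_P(1),
\end{equation}
because $\inf_\lambda\RSS(\lambda)\le\|\bY\|^2=O_P(N)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:low}]
Any positive semidefinite matrix $\bK$ is the Gram matrix of the smooth kernel
$\sum_{i,j}(\bK)_{ij}\chi_i(x)\chi_j(z)$, where the $\chi_i$ are smooth
functions with $\chi_i(x_j)=1\{i=j\}$. So it suffices to specify $\bK$.

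(a) Take one point from each of $\ell$ subsets. Make these points a chain with
labels $1,\dots,\ell$, with $\eta$ small enough for positive definiteness and
for Lemma~\ref{lem:sign}. Set all other entries of $\bK$ to zero. Let $f_0$
vanish on the chain, with $|f_0|\le1$ and $\|\bF\|^2=r$.

The only nonzero block of $\bA$ is $H(n\lambda)$. It has rank $\ell$, trace at
most $\ell/m$, and entries bounded by $q^\ell$. Hence
$\kappa(\lambda)\le\ell^2q^{2\ell}\le q^{3\ell}$. Also
$N\bar L(\lambda)=r+\|H(n\lambda)y\|^2$, and letting $\lambda\to\infty$ gives
$NL^*=N\inf\bar R=r$.

The residuals off the chain do not depend on $\lambda$. So \eqref{fit} and
\eqref{rss} give $\|H(n\hl)y-y\|\le\{(q-1)^{-1}+o_P(1)\}\sqrt\ell$. Since
$\|y\|=\{1+o_P(1)\}\sqrt\ell$, the triangle inequality proves (a).

(b) Put $\rho=\sqrt N/m$ and $\beta=\sqrt{N/\rho}-1$; both tend to infinity.
Let $\bK=I+(\beta/n)\mathbf1\mathbf1^T$, and write $h=(1+n\lambda)^{-1}$ and
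$\gamma=(1+\beta h)^{-1}$. Each matrix in the definition of $\kappa(\lambda)$
has the two eigenvalues
\[
\frac{(1+\beta)^2+(m-1)\beta^2}{m(1+\beta+n\lambda)^2}
\qquad\text{and}\qquad \frac{h^2}{m},
\]
so $\kappa(\lambda)\le1$.

Decompose $\R^N$ into constants, contrasts between subsets, and contrasts
within subsets. These spaces have dimensions $1$, $m-1$ and $N-m$, and $\bA$
acts on them as the scalars $1-\gamma(1-h/m)$, $h\gamma/m$ and $h/m$. Since
$\rho\le N\gamma^2\le\rho/h^2$,
\[
\rho/4\le N\bar R(\lambda)\le\rho/h^2+1+\rho^2h^2 .
\]
The lower bound gives C2. The upper bound at $h^2=\rho^{-1/2}$ gives
$NL^*=O_P(\rho^{3/2})=o_P(N/m^2)$.

Let $\bar y$ be the mean response. Let $W_1\sim\chi^2_{m-1}$ and
$W_2\sim\chi^2_{N-m}$ be the squared norms of the two contrast components of
$\bY$. The trace of $\bA$ is $Nh/m+(1-\gamma)(1-h)$, and so
\[
N\,\dGCV=\frac{N\gamma^2\bar y^2+\psi^2W_1+W_2}{(1-\theta/N)^2},\qquad
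\psi=\frac{1-h\gamma/m}{1-h/m},\quad \theta=\frac{(1-\gamma)(1-h)}{1-h/m}.
\]
Here $1\le\psi^2\le1+6/m$ and $0\le\theta\le1$. As $\lambda\to0$ we have
$\theta\to0$ and $N\gamma^2\to\rho$. Comparing $\hl$ with this limit yields
$N\widehat\gamma^2\bar y^2\le\rho\bar y^2+6W_1/m+1$. As $\bar y\to1$, it
follows that
\[
\Big(\frac{1+\beta}{1+\beta\widehat h}\Big)^2\le1+O_P(1/\rho),
\]
so $\widehat h\to1$ in probability. Finally,
$N\bar L(\hl)\ge\widehat h^2W_2/m^2=\{1+o_P(1)\}N/m^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fix}]
We may assume $\omega_N\le m^{1/4}$. Put $\ell_N=m$ under D1 and
$\ell_N=3\sqrt m/\omega_N$ under D2.

Fix a vector $\phi$ of $\nu$ linearly independent smooth functions that vanish
on $[0,\delta]$, where $\delta>0$. Let $K^0(x,z)=\phi(x)^T\phi(z)$ and
$f_0=\beta^T\phi\ne0$. Steps 1--3 construct nonzero smooth kernels $K^1_N$ of
finite rank, compactly supported in $(0,\delta)^2$ and as small as we wish in
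any given $C^j$ norm. For $K^0+K^1_N$, with probability tending to one,
\begin{equation}\label{claim}
N\inf_\lambda\bar R(\lambda)\ge\nu/16,\quad \rank\bA\le2m,\quad
NL^*\le\omega_N,\quad N\bar L(\hl)\ge\ell_N/3\ \text{ for every }\hl .
\end{equation}
In these steps $\phi$, $\beta$ and $\delta$ stay fixed as $N\to\infty$.

\emph{Step 1: the kernel $K^0$.} Let
\[
\Sigma=\int_0^1\phi\phi^T,\qquad
\Sigma_k=\frac1n\sum_{i\in S_k}\phi(x_i)\phi(x_i)^T,\qquad
\widehat\Sigma=\frac1m\sum_k\Sigma_k.
\]
With probability tending to one, $\Sigma/2\preceq\Sigma_k\preceq2\Sigma$ for
all $k$. Under D1 this is convergence of Riemann sums. Under D2 it follows
from Hoeffding's inequality, a union bound and $n/\log m\to\infty$. We work on
this event.

Let $\widehat\beta_k\sim N(\beta,\Sigma_k^{-1}/n)$ be the local least squares
estimates. The averaged ridge coefficient is
\[
\bar\beta(\lambda)=\frac1m\sum_k\widehat\beta_k
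-\frac1m\sum_k\lambda(\Sigma_k+\lambda I)^{-1}\widehat\beta_k .
\]
The first term is $\beta+O_P(N^{-1/2})$. The second is $O_P(1/N)$ uniformly in
$\lambda\le1/N$. So the error vector $e^0(\lambda)$ for $K^0$ satisfies
$\sup_{\lambda\le1/N}\|e^0(\lambda)\|=O_P(1)$. For every $\lambda$ this vector
lies in the $\nu$-dimensional span of the features, and the projection of
$\eps$ on that span has norm $O_P(1)$. Hence
$U(\lambda)=\|e^0(\lambda)\|^2-2\eps^Te^0(\lambda)$ satisfies
\begin{equation}\label{old}
\sup_{\lambda\le1/N}U(\lambda)-\inf_{\lambda>0}U(\lambda)=O_P(1).
\end{equation}

If $\lambda\le\lambda_{\min}(\Sigma)/2$, then
$\Sigma_k(\Sigma_k+\lambda I)^{-2}\succeq\Sigma^{-1}/8$. The variance part of
$\E_\eps\|e^0\|^2$ is then
$m^{-1}\sum_k\tr\{\widehat\Sigma\Sigma_k(\Sigma_k+\lambda I)^{-2}\}\ge\nu/16$.
For larger $\lambda$, we have
$m^{-1}\sum_k\lambda(\Sigma_k+\lambda I)^{-1}\succeq c_0I$ for a constant
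$c_0>0$, so the squared bias is at least a constant multiple of $N$. Thus
$\inf_\lambda\E_\eps\|e^0(\lambda)\|^2\ge\nu/16$ for large $N$.

\emph{Step 2: the kernel $K_N^1$.} We choose smooth bumps $\chi_a$ with
disjoint supports in $(\delta/3,2\delta/3)$. Under D1, take $m$ consecutive
design points in this interval, which is possible because $n\to\infty$. They
lie in different subsets. Let $\chi_a$ equal one at the $a$th of them and zero
at all other design points.

Under D2, take a subinterval of length $\ell_N/N$ and divide it into $N^2$
equal cells. Let $\chi_a$ be supported in cell $a$ and equal to one on all but
a fraction $1/N$ of it. The number $\ell$ of design points in the subinterval
satisfies $\ell/\ell_N\to1$ in probability. Among these points, the expected
number of pairs sharing a subset is at most $\ell_N^2/m$, and the expected
number of pairs sharing a cell is at most $\ell_N^2/N^2$. The expected number
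of these points at which no bump equals one is at most $\ell_N/N$. All three
bounds tend to zero.

In both cases set $K_N^1(x,z)=c\sum_{a,a'}G_{aa'}\chi_a(x)\chi_{a'}(z)$, with
$G$ as in \eqref{G}, $q=4$, and $\eta$ small enough for positive definiteness
and for Lemma~\ref{lem:sign}. With probability tending to one, the selected
points form a chain up to the factor $c$. Their responses $y$ are pure noise,
and their fitted values are $e^1(\lambda)=H(n\lambda/c)y$.

For fixed $N$, as $c\to0$, we have $e^1(1/N)\to0$, and
$\inf_{\lambda\le1/N}\|e^1(\lambda)-y\|$ decreases to the infimum in
\eqref{fit}. So for all sufficiently small deterministic $c=c_N$,
\begin{equation}\label{new}
\|e^1(1/N)\|=o_P(1),\qquad
\inf_{\lambda\le1/N}\|e^1(\lambda)-y\|\le\{1/3+o_P(1)\}\sqrt{\ell_N}.
\end{equation}

\emph{Step 3: the sum.} The two kernels have disjoint supports, so the fits
decouple:
\[
N\bar L=\|e^0\|^2+\|e^1\|^2,\qquad
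\RSS=\|\eps\|^2-\|y\|^2+U+\|e^1-y\|^2 .
\]
Also $\tr\bA\le\nu+1$ and $\rank\bA\le\nu+m$. With Step~1, and with the choice
$\lambda=1/N$ for the oracle, this proves the first three parts of
\eqref{claim}. By \eqref{rss}, \eqref{old} and \eqref{new},
$\|e^1(\hl)-y\|\le\{1/3+o_P(1)\}\sqrt{\ell_N}$. Therefore
$\|e^1(\hl)\|^2\ge\{4/9-o_P(1)\}\ell_N$, which proves the last part.

\emph{Step 4: one kernel for a subsequence.} Take a nonzero smooth $f_0$
supported in $(1/2,1)$. Put $K_0(x,z)=f_0(x)f_0(z)$ and $N_0=1$. At stage
$j\ge1$, let $K^0=K_0+\dots+K_{j-1}$, which has finite rank at least $j$.
Choose $0<\delta_j\le2^{-j}/N_{j-1}$, decreasing in $j$, so that the features
of $K^0$ vanish on $[0,\delta_j]$. Apply Steps 1--3 with $\delta=\delta_j$,
keeping the $C^j$ norm of $K_N^1$ below $2^{-j}$. Choose $N_j>N_{j-1}$ so large
that \eqref{claim} has probability at least $1-1/j$, and put $K_j=K^1_{N_j}$.

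The sum $K=\sum_{j\ge0}K_j$ is a $C^\infty$ kernel. Since $K-K_0$ is positive
semidefinite, $f_0\in\mathcal H$. At sample size $N_j$, with probability at
least $1-2^{-j-1}$, no design point lies in $(0,\delta_{j+1})$. On this event
$K$ and $K_0+\dots+K_j$ have the same Gram matrix. Hence \eqref{claim} holds
for $K$ along $(N_j)$ with probability tending to one, with $\nu\ge j$. This
gives both loss bounds and C2. Conditions C3 and C4 follow from $t\le1/m$ and
$\rank(\bA)/N\le2/n$.
\end{proof}

For the upper bound we may assume $N\ge81$, by enlarging $C$. We need three
lemmas. The first discretizes the graph of the map $z\mapsto\bA z+b$, and its
bound does not depend on the size of $\bA$ or $b$.

\begin{lem}\label{lem:net}
For $0<\delta\le1$ there is a set $\mathcal N\subset\Lambda$, not depending on
$\eps$, with $|\mathcal N|\le CN^6/\delta$ and the following property. If
$\lambda\in\Lambda$, $\|\eps\|\le N$ and $\|e(\lambda)\|\le N$, then there are
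$\lambda_0\in\mathcal N$ and $z\in\R^N$ with
\[
\|z-\eps\|\le\delta,\qquad
\|\bA(\lambda_0)z+b(\lambda_0)-e(\lambda)\|\le\delta,\qquad
|\tr\bA(\lambda)-\tr\bA(\lambda_0)|\le1 .
\]
\end{lem}

\begin{proof}
Let $P(\lambda)$ be the orthogonal projection of $\R^{2N+1}$ onto the range of
\[
\Gamma(\lambda)=\det(\bM+n\lambda I)
\begin{pmatrix}I&0\\ \bA(\lambda)&b(\lambda)\\0&1\end{pmatrix}.
\]
This matrix has full column rank $N+1$ and polynomial entries of degree at
most $N$. Each entry of $P=\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$ is therefore a
ratio of polynomials of degree at most $2N(N+1)\le4N^2$, and is bounded by one.
It has at most $8N^2$ intervals of monotonicity in $(0,\infty)$, so its total
variation is at most $16N^2$. The trace of $\bA$ is monotone with values in
$[0,N]$. The variations of all these functions add up to at most $145N^4$.

Put $\theta=\delta/(12N^2)$. Split $(0,\infty)$ into at most $1+145N^4/\theta$
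intervals, on each of which the summed variation is at most $\theta$. Form
$\mathcal N$ by taking one point of $\Lambda$ from each interval that meets
$\Lambda$.

Let $\lambda_0$ represent the interval of $\lambda$. The vector
$v=(\eps,e(\lambda),1)$ satisfies $P(\lambda)v=v$ and $\|v\|\le2N$. Hence
$\|P(\lambda_0)v-v\|\le2N\theta\le1/2$. If $\alpha$ is the last coordinate of
$P(\lambda_0)v$, then $|\alpha-1|\le2N\theta$. The vector
$P(\lambda_0)v/\alpha$ has the form $(z,\bA(\lambda_0)z+b(\lambda_0),1)$, and
its distance from $v$ is at most $2(2N\theta+4N^2\theta)\le\delta$.
\end{proof}

\begin{lem}\label{lem:block}
Fix $b\in\R^N$, $\rho\ge1$, and an $N\times N$ matrix $A$ whose $m$ diagonal
blocks have operator norm at most $1/m$. With probability at least
$1-CN^{-9}$, every $z$ with
\begin{equation}\label{adm}
\|z-\eps\|\le1/N,\qquad \|Az+b\|\le\rho
\end{equation}
satisfies $|\eps^T(Az+b)-\tr A|\le C\rho(\sqrt m+N^{1/6})$.
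\end{lem}

\begin{proof}
Let $A=\sum_js_ju_jw_j^T$ be a singular value decomposition, with
$s_1\ge s_2\ge\cdots$. For $s_j>0$ put $\zeta_j=w_j^T\eps+u_j^Tb/s_j$. These
are independent Gaussian variables of variance one. If some $z$ satisfies
\eqref{adm}, then for all numbers $0\le\alpha_j\le s_j$,
\begin{equation}\label{ball}
\Big(\sum_{j:s_j>0}\alpha_j^2\zeta_j^2\Big)^{1/2}\le\rho+\max_j\alpha_j/N .
\end{equation}
We distinguish three deterministic cases. In the first two, it is unlikely
that any such $z$ exists.

\emph{Case 1: $s_{72}>N^{1/8}\rho$.} By \eqref{ball}, applied to one index at
a time, $|\zeta_j|\le2N^{-1/8}$ for all $j\le72$. This event has probability
at most $2^{72}N^{-9}$.

\emph{Case 2: $\sum_j\alpha_j^2>26\rho^2$, where
$\alpha_j=\min(s_j,\rho/\sqrt{\log N})$.} Now \eqref{ball} implies
$\sum\alpha_j^2\zeta_j^2\le4\rho^2$. Put $\theta=\rho^{-2}\log N$, so that
$\theta\alpha_j^2\le1$. Whatever the mean of $\zeta_j$,
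\[
\E\exp(-\theta\alpha_j^2\zeta_j^2)\le(1+2\theta\alpha_j^2)^{-1/2}
\le\exp(-\theta\alpha_j^2/2).
\]
By Markov's inequality, the event has probability at most $N^{4-13}=N^{-9}$.

\emph{Case 3: neither of the above.} Let $J$ be the number of singular values
above $\rho/\sqrt{\log N}$, so that $J\le26\log N$. Write $A=A'+A''+B$, where
the three terms collect the indices $j\le\min(72,J)$, $72<j\le J$ and $j>J$.
Then
\[
\rank A'\le72,\qquad \sum_{72<j\le J}s_j\le26\rho N^{1/8}\log N,\qquad
\|B\|_F^2\le26\rho^2 .
\]
Let $Q_k$ project onto the range of the diagonal block $A'_{kk}$, so that
$\rank Q_k\le72$. Let $u_{jk}$ and $w_{jk}$ be the $k$th blocks of $u_j$ and
$w_j$. Since $A'_{kk}=Q_k(A_{kk}-B_{kk}-A''_{kk})$,
\[
|\tr A'_{kk}|\le\frac{72}m+\sqrt{72}\,\|B_{kk}\|_F
+\sum_{72<j\le J}s_j\|u_{jk}\|\|w_{jk}\| .
\]
Sum over $k$ and apply the Cauchy--Schwarz inequality. Together with
$|\tr A''|\le\sum_{72<j\le J}s_j$, this gives
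\begin{equation}\label{trace}
|\tr A-\tr B|\le72+\sqrt{72m}\,\|B\|_F+2\sum_{72<j\le J}s_j
\le C\rho(\sqrt m+N^{1/6}).
\end{equation}

Let $\Pi$ project onto the span of $u_1,\dots,u_J$, and put $b'=(I-\Pi)b$. We
use Gaussian concentration for Lipschitz functions, together with the bound
$P(|\eps^TB\eps-\tr B|>2\|B\|_F\sqrt x+2\|B\|x)\le2e^{-x}$ (Boucheron et al.,
2013, Theorem~5.6 and Example~2.12). With probability at least $1-CN^{-9}$,
\begin{gather*}
\|\eps\|\le2\sqrt N,\qquad \|\Pi\eps\|\le C\sqrt{\log N},\qquad
\|B\eps\|\le C\rho\sqrt{\log N},\\
|\eps^Tb'|\le C\|b'\|\sqrt{\log N},\qquad |\eps^TB\eps-\tr B|\le C\rho\log N .
\end{gather*}
On this event, let $z$ satisfy \eqref{adm}. Since $(I-\Pi)(Az+b)=Bz+b'$, we
have $\|b'\|\le\rho+\|Bz\|\le C\rho\sqrt{\log N}$. So each of the four terms in
\[
\eps^T(Az+b)-\tr B=(\Pi\eps)^T(Az+b)+\eps^Tb'+(\eps^TB\eps-\tr B)
+\eps^TB(z-\eps)
\]
is at most $C\rho\log N$ in absolute value. Combining this with \eqref{trace}
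completes the proof.
\end{proof}

The last lemma is an elementary relative of the Gaussian change-of-variables
formula of Ramer (1974). It involves only the eigenvalues of $\bA$.

\begin{lem}\label{lem:exp}
For fixed $\lambda$ and $|s|\le1/2$, we have
$\E\exp\{sZ(\lambda)-2s^2\|e(\lambda)\|^2\}\le1$.
\end{lem}

\begin{proof}
We have
\[
\|\eps\|^2-2s\eps^Te+4s^2\|e\|^2=\|\eps-se\|^2+3s^2\|e\|^2=\|T\eps+v\|^2,
\]
where $v$ is deterministic and $T$ is the matrix $I-s\bA$ stacked above
$\sqrt3\,s\bA$. Gaussian integration gives
$\E\exp(s\eps^Te-2s^2\|e\|^2)\le\det(T^TT)^{-1/2}$.

The eigenvalues $\mu_j$ of $\bA$ are real, so an orthogonal change of basis
makes $\bA$ upper triangular. In that basis the first $j-1$ columns of $T$
vanish in rows $j$ and $N+j$. The squared distance of column $j$ from their
span is therefore at least
\[
(1-s\mu_j)^2+3s^2\mu_j^2=1-2s\mu_j+4s^2\mu_j^2\ge\exp(-2s\mu_j).
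\]
Here we used $\exp(x)\le1+x+x^2$ for $|x|\le1$. The product of these squared
distances is $\det(T^TT)$, so $\det(T^TT)^{-1/2}\le\exp(s\tr\bA)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:up}]
Let $D$ be any finite one of the three numbers $m+N^{1/3}$, $\log(N|\Lambda|)$
and $\log(N\kappa)$. We first show that, with probability at least $1-C/N$,
\begin{equation}\label{Z}
|Z(\lambda)|\le C\{\sqrt D\,\|e(\lambda)\|+D\}
\quad\text{for all }\lambda\in\Lambda\text{ with }\|e(\lambda)\|\le N .
\end{equation}
At a cost of $C/N$ in probability, we assume throughout that
$\|\eps\|\le2\sqrt N$ and $|\,\|\eps\|^2-N|\le C\sqrt{N\log N}$.

For $D=m+N^{1/3}$, take $\delta=1/N$ in Lemma~\ref{lem:net}. Apply
Lemma~\ref{lem:block} to every $\lambda_0\in\mathcal N$ and every integer
$1\le\rho\le N+2$. There are at most $CN^8$ such pairs, so all the conclusions
hold together with probability at least $1-C/N$. Given $\lambda$, the pair
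$(\lambda_0,z)$ from Lemma~\ref{lem:net} satisfies \eqref{adm} with
$\rho=\lfloor\|e(\lambda)\|\rfloor+2$. Moreover,
$\eps^T\{\bA(\lambda_0)z+b(\lambda_0)\}-\tr\bA(\lambda_0)$ differs from
$Z(\lambda)$ by at most $2$. This proves \eqref{Z}.

For the other two values of $D$, let $\mathcal N$ be any finite set of
penalties and put $x=\log(N^2|\mathcal N|)$. Apply Lemma~\ref{lem:exp} with
$s=\pm1/j$ for $j=2,\dots,N+3$. By Markov's inequality and a union bound, with
probability at least $1-C/N$,
\[
|Z(\lambda_0)|\le2\|e(\lambda_0)\|^2/j+jx
\]
for all these $j$ and all $\lambda_0\in\mathcal N$. If
$\|e(\lambda_0)\|\le N+1$, the choice
$j=\lfloor\|e(\lambda_0)\|/\sqrt x\rfloor+2$ gives
$|Z(\lambda_0)|\le3\sqrt x\,\|e(\lambda_0)\|+2x$. Taking $\mathcal N=\Lambda$
proves \eqref{Z} for $D=\log(N|\Lambda|)$.

For $D=\log(N\kappa)$, take $\mathcal N$ from Lemma~\ref{lem:net} with
$\delta=1/(N\sqrt\kappa)$, so that $x\le CD$. Since
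$\|\bA(\lambda_0)\|\le\sqrt\kappa$, we have
$\|e(\lambda)-e(\lambda_0)\|\le2/N$ and $|Z(\lambda)-Z(\lambda_0)|\le3$. Again
\eqref{Z} follows.

Now let $D$ be the smallest of the three numbers. Since
$N^{1/3}\le m+N/m^2$, we have $D\le2N\Delta$, and also $\log N\le3D$. Suppose
that $\|e\|\le9\sqrt N$, which is at most $N$. Using $t\le1/m\le\sqrt\Delta$,
the remaining terms of \eqref{ident} satisfy
\[
Nt^2\le N\Delta,\qquad t\,\big|\|\eps\|^2-N\big|\le CN\Delta,\qquad
\{(1-t)^{-2}-1\}\|e\|^2\le54\sqrt{N\Delta}\,\|e\| .
\]
Together with \eqref{Z}, these bounds give \eqref{unif}.

Finally, let $\bar L(\lambda)\le1$. Then $\RSS(\lambda)\le9N$, so
$\RSS(\hl)\le4\,\RSS(\lambda)+1\le49N$ and $\|e(\hl)\|\le9\sqrt N$. Thus
\eqref{unif} applies at both $\lambda$ and $\hl$. Put $u=\bar L(\hl)^{1/2}$ and
$v=\bar L(\lambda)^{1/2}$. The definition of $\hl$ and the bound
$1/N\le\Delta$ give
\[
u^2-v^2\le C\sqrt\Delta\,(u+v)+C\Delta .
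\]
If $u+v\le\sqrt\Delta$, then \eqref{oracle} is immediate. Otherwise it follows
on dividing by $u+v$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor:m} and \ref{cor:C1}]
Corollary~\ref{cor:m}(a) follows from \eqref{oracle} and $\Delta\le\Delta_0$.
For part (b), when $m\ge N^{1/3}$ use Theorem~\ref{thm:low}(a) with $\ell=m$,
$r=0$ and $q\to\infty$. When $m<N^{1/3}$ use Theorem~\ref{thm:low}(b).

In Corollary~\ref{cor:C1}, $N\Delta\le\log(N\kappa)+1$. This is $o(r)$ if
$\log\kappa=o(r)$, and then \eqref{oracle} gives the first statement. For the
second, use Theorem~\ref{thm:low}(a) with $q=4$ and
$\ell=\lfloor cr/5\rfloor$. Then $\log\kappa\le3\ell\log4\le cr$, and
$\bar L(\hl)/L^*\ge1+4c/45-o_P(1)$.
\end{proof}

\end{document}
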